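# Size-Free Sampling on Graphons: Boundedly Many Calls to an Accurate Denoiser Suffice in Cut Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph diffusion models are meant to run at sizes far beyond those used in training, yet general guarantees for their samplers need more denoising steps as the graph grows. We show that this growth is unnecessary when accuracy is measured in cut distance.

We consider Gaussian edge noise and a stochastic DDIM sampler with a randomized, data-independent schedule, whose signal-to-noise ratios are divided by the number of nodes $N$. For every graphon and every $N$, an expected $O(\eta^{-4}\log^3(1/\eta))$ calls to the exact denoiser produce a graph within expected cut distance $O(\eta+N^{-1/2})$ of a true sample. The graphon need not be smooth or of low rank. The denoiser may have a small per-edge error, independent of $N$, provided that this error is measured on the states the sampler visits.

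The proof rests on a general result: for any compactly supported distribution, we bound the relative entropy of the sampler with respect to the noised data. This is the opposite direction to the standard bounds, and it needs no Lipschitz assumption. We also treat concentrated sparse models, including uniform trees, with a nearly logarithmic number of exact calls. Finally, we show that a bounded number of steps can fail if the schedule avoids ratios of order $1/N$, or if the denoiser is accurate only on the training distribution.

## 1 Introduction

Diffusion models generate a graph by repeatedly calling a denoiser that predicts each edge from a noisy adjacency matrix [2, 3]. Rozada et al. [1] proposed to study these models through graphons, with the aim of running one generative mechanism at all graph sizes. Their method, DiPhon, comes with moment guarantees for the forward process and with experiments on size extrapolation. Whether a reverse sampler with a fixed budget produces the right graphon as the size grows is left open.

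The question is not settled even for a perfect denoiser. Each step updates all edges independently given the current state, so it discards their correlations. Standard analyses bound the resulting error by $\mathrm{KL}(\text{data}\,\|\,\text{sampler})$. With a fixed number of steps, they give for graphons a bound that is at best a small multiple $\alpha N$ of $N$.

Such a bound says almost nothing about typical outputs. It is met by a sampler that returns a correct graph with probability $e^{-\alpha N}$ and an Erdős–Rényi graph otherwise. Stability arguments do not fill the gap, because the general Lipschitz bound for the denoiser leads to factors exponential in $N$.

We bound $\mathrm{KL}(\text{sampler}\,\|\,\text{data})$ instead. Graphon samples concentrate at exponential rate $N$, so a small multiple of $N$ in this direction does control the output. The difficulty is that the denoiser must now be analyzed on the sampler's own states, where the usual martingale identities fail. Our contributions are the following.

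- **C1** For any compactly supported distribution, we bound the reverse relative entropy of a randomized DDIM sampler. The number of steps needed for a given normalized error is independent of the dimension and of the distribution (Theorem 1).
- **C2** We deduce that every graphon is generated in cut distance with a number of calls independent of $N$. The required per-edge accuracy of the denoiser, measured along the sampler, is also independent of $N$ (Theorem 2).
- **C3** For sparse models that concentrate in edit distance, such as uniform trees, we show that a nearly logarithmic number of exact calls suffices (Corollary 1).
- **C4** We show that the placement of the schedule and the way the denoiser error is measured both matter (Theorem 3).

Section 3 introduces the sampler and Section 4 states its guarantees. Section 5 gives the negative results, and Section 6 discusses the scope of the analysis. All proofs are in the appendices.

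## 2 Related work

**Graph diffusion across sizes.** DiPhon [1] is our starting point. Jamadandi et al. [12] show that several fixed graph neural network architectures map large Erdős–Rényi graphs to nearly constant predictions, and they propose to abandon independent edge noise. Theorem 2 shows that independent Gaussian edge noise is not in itself an obstacle. Xi [13] obtains size-uniform bounds on local marginals under a quasi-locality assumption. Shifting the noise schedule with the resolution is established practice for images [14].

**The number of denoising steps.** General convergence results use total variation or $\mathrm{KL}(\text{data}\,\|\,\text{sampler})$, and their step counts grow with the dimension [5, 6]. Dmitriev et al. [7] adapt to low-complexity structure. For stochastic block models they obtain a count that is subquadratic in $N$ but still grows with it. These results concern stronger notions of accuracy than ours.

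Wasserstein bounds for general compactly supported data depend exponentially on the diameter [8]. El Alaoui et al. [9] reach normalized Wasserstein accuracy in boundedly many steps for a high-temperature spin glass, using a Lipschitz approximation of the denoiser. First-order phase transitions obstruct that approach [10, 11]. We are not aware of an earlier dimension-free guarantee that holds without such a stability hypothesis.

**Borrowed tools.** The update is DDIM [15], written in the coordinates of stochastic localization [16]. We compare it with a known family of marginal-preserving SDEs [17]. Randomized discretizations appear in [18], and Permenter and Y uan [19] interpret DDIM as a descent method. Averaging over a small change of the noise variance is modeled on stochastic stability in spin glasses [20]. The passage from entropy to transport distance follows [21].

## 3 From edge noise to a size-free sampler

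### 3.1 Preliminaries

Throughout, $C$ denotes an absolute constant that may change from line to line, and $|\cdot|$ is the Euclidean norm. The letter $\xi$ denotes a fresh standard Gaussian vector.

**Graphons.** Let $W:[0,1]^2\to[0,1]$ be symmetric and measurable. To draw $A\sim G(N,W)$, sample independent uniform labels $x_1,\dots,x_N$ and include each edge $ij$ independently with probability $W(x_i,x_j)$. We identify symmetric matrices with zero diagonal with vectors of dimension $\binom N2$. The cut norm is
$$\|B\|_\square=N^{-2}\max_{S,S'\subseteq[N]}\Big|\sum_{i\in S,\,j\in S'}B_{ij}\Big|.$$
It dominates the cut distance $\delta_\square$. The homomorphism densities of a motif $H$ in two graphs differ by at most $|E(H)|$ times their cut distance [4].

**Denoisers.** Let $X\sim\pi_0$ take values in a compact convex set $\mathcal C\subset\mathbb R^d$ of diameter at most $R$. At signal-to-noise ratio $t$, the noised data is $tX+\sqrt t\,\xi$, with law $p_t$. The posterior and the exact denoiser are
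$$\pi_{y,t}(dx)\propto e^{\langle y,x\rangle-t|x|^2/2}\,\pi_0(dx),\qquad m(y,t)=\int x\,\pi_{y,t}(dx).\tag{1}$$
A denoiser is any measurable map $\Phi(y,t)$ with values in $\mathcal C$. For dense graphs we take $\mathcal C=[0,1]^d$ and $R^2=d=\binom N2$.

### 3.2 Relation to Jacobi noise

For binary edges, (1) is the prior tilted by the fields $h_e=y_e-t/2$. The minimizer of the edgewise cross-entropy loss of [1] is a mean of the same form. Its fields are the log-likelihood ratios $\ell_\tau(w_e)$ of the noisy entries $w_e$ at diffusion time $\tau$.

For constant-parameter Jacobi noise, $\ell_\tau$ is continuous on $(0,1)$. As $\tau\to0$, the laws started from $0$ and from $1$ concentrate at opposite endpoints, so the range of $\ell_\tau$ eventually contains any given bounded interval. Hence one call to the exact Jacobi denoiser evaluates $m(y,t)$, after an entrywise change of variables. The update below is nevertheless a Gaussian one, and differs from the solvers used in [1].

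### 3.3 The sampler

A *step* with parameters $u,v\ge0$ makes one call $\hat m=\Phi(y,t)$ and moves to
$$t'=(1+u)^2t+v,\qquad y'=t'\hat m+(1+u)(y-t\hat m)+\sqrt v\,\xi.\tag{2}$$
The case $v=0$ is deterministic DDIM, and $u=0$ is ancestral sampling. We write $v=\gamma ut$ and speak of a $(u,\gamma)$-step.

**Algorithm 1.** The inputs are $T>0$, $\delta\in(0,1/4]$ and $x_0\in\mathcal C$. Set $\Lambda=7\log(1/\delta)$.

1. Start from $t=\delta T$ and $y=tx_0+\sqrt t\,\xi$.
2. While $t<T$, perform a round consisting of:
   - a *settling step*, with $u=\delta^4$ and $\gamma$ uniform on $[\delta^2,2\delta^2]$;
   - with probability $1/64$, a *main step*, with $\gamma=1/(2\Lambda)$ and $u$ of density $1/(\Lambda u)$ on $[\delta^8,\delta]$.
3. Return $\hat Y=(T/t)\,y+\sqrt{T-T^2/t}\;\xi$.

All random choices are independent. The sequence of step parameters is the *schedule*. It can be drawn in advance, and its law depends only on $\delta$.

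We say that $\Phi$ is *$\varepsilon$-accurate along the sampler* if, conditionally on the schedule, every call satisfies
$$\mathbb E\,|\Phi(y,t)-m(y,t)|^2\le\varepsilon^2R^2.\tag{3}$$
For dense graphs, $\varepsilon$ is the root-mean-square error per edge.

## 4 Reverting the process

### 4.1 The reverse relative entropy

**Theorem 1 (Dimension-free reverse bound).** *Let $\pi_0$ be any law on a compact convex set of diameter at most $R$. Algorithm 1 makes at most $C\Lambda^2/\delta$ calls in expectation. If $\Phi$ is $\varepsilon$-accurate along the sampler, then*
$$\mathrm{KL}\big(\mathrm{Law}(\hat Y)\,\|\,p_T\big)\le C\,(\delta\Lambda+\varepsilon^2\Lambda^2)\,R^2T.$$
*In particular, for $\alpha\le1/2$, an expected $O(\alpha^{-1}\log^3(1/\alpha))$ exact calls give relative entropy at most $\alpha R^2T$.*

The proof is in Appendix A. Its mechanism is that a DDIM step reinforces the current prediction. The posterior mean can move far during such a step only by increasing the potential
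$$U_t(\rho)=\mathrm{KL}(\rho\,\|\,\pi_0)-\frac t2\operatorname{Var}\rho,\tag{4}$$
where $\operatorname{Var}$ is the trace of the covariance. The expected potential is $O(R^2T)$, so large moves are rare, however irregular the denoiser is.

Fresh noise is needed to control the entropy, but it spoils this monotonicity. The settling steps limit the damage at the smallest scale. The log-uniform main steps absorb it at all larger scales.

### 4.2 Generating graphons

To output a graph, we make one more call and draw the edges $\hat A_e\sim\mathrm{Ber}(\Phi(\hat Y,T)_e)$ independently. Condition (3) includes this call.

**Theorem 2 (Size-free generation).** *Let $\eta\in(0,1/4]$, let $W$ be any graphon, and let $N\ge2$. Run Algorithm 1 for $\pi_0=G(N,W)$ with*
$$T=\frac1{\eta^2N},\qquad\delta=\frac{\eta^4}{\log(1/\eta)}.$$
*The expected number of calls is at most $C\eta^{-4}\log^3(1/\eta)$. If $\Phi$ is $\varepsilon$-accurate along the sampler with $\varepsilon\le\eta^2/\log(1/\eta)$, then $\hat A$ can be coupled with $A\sim G(N,W)$ so that*
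$$\mathbb E\,\|\hat A-A\|_\square\le C\eta+\frac2{\sqrt N}.$$

The proof is in Appendix B. The size enters the sampler only through the factor $1/N$ in the signal-to-noise ratio. For a forward process whose signal amplitude decays as $e^{-\kappa\tau}$, this corresponds to shifting time by $(\log N)/(2\kappa)$. The step parameters and the tolerance on the denoiser are the same for all sizes and all graphons.

### 4.3 Beyond the dense regime

The experiments of [1] include trees, which have no nontrivial graphon limit. Theorem 1 still applies to them. Let $d_{\rm ed}$ be the least number of edge insertions and deletions that make two graphs isomorphic.

**Corollary 1 (Sparse graphs).** *Let $A$ be a random graph with $N\ge3$ nodes and at most $M$ edges. Suppose that every function $\phi$ that is 1-Lipschitz for $d_{\rm ed}$ satisfies*
$$\log\mathbb E\,e^{\lambda(\phi(A)-\mathbb E\phi(A))}\le\lambda^2M/2\qquad\text{for all }\lambda.$$
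*This holds for the uniform labeled tree with $M=N$. For $\eta\le1/4$, Algorithm 1 can be run with an expected*
$$O\big(\eta^{-2}\log N\,\log^3(\eta^{-1}\log N)\big)$$
*exact calls so that the graph $\hat A_e=\mathbf 1\{\hat Y_e>T/2\}$ satisfies $\mathbb E\,d_{\rm ed}(\hat A,A)\le\eta M+1$ under some coupling.*

## 5 Why the hypotheses are needed

Let $W_*$ be the indicator of $[0,\frac12]^2$, a graphon of density $1/4$. In this section the sampler starts from $x_0=\frac14\mathbf 1$ and outputs a graph as in Section 4.2.

**Theorem 3 (Two ways to fail).** *Let $\pi_0=G(N,W_*)$ and let $N\to\infty$.*

*(a) Take a fixed number of steps (2), with deterministic parameters that may depend on $N$, and use the exact denoiser. Suppose that at each call either $Nt\to0$ or $Nt\to\infty$. Then the cut distance from $\hat A$ to the set of constant graphons tends to zero in probability.*

*(b) Fix $\eta$. There are denoisers $\Phi_N$ that equal the exact denoiser with $p_t$-probability tending to one, uniformly in $t$, and for which the output of the sampler of Theorem 2 converges in probability to the constant graphon $1/4$.*

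Part (a) covers every fixed schedule that does not depend on $N$. Part (b) shows that a vanishing excess training loss cannot replace (3). A phenomenon of this kind was established for a different model in [11]. The proof is in Appendix C.

## 6 Discussion and limitations

Size transfer requires a sampler that works at all sizes and a denoiser that stays accurate at all sizes. This paper supplies the first and specifies a sufficient accuracy for the second. It does not show that a network trained on small graphs attains that accuracy. We count denoiser calls, and evaluating the exact denoiser may be computationally hard.

The proof uses the randomized schedule in an essential way. We do not know whether ancestral sampling on a uniform grid has the same guarantee, or whether the exponent $4$ is optimal.

Theorem 2 concerns a single graphon. For a mixture supported on a set $\mathcal S$ of graphons, the same proof with $\phi=\delta_\square(\cdot,\mathcal S)$ shows that the output is close to $\mathcal S$ for large $N$. It does not control the mixture weights.

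## 7 Conclusion

Given a denoiser that is accurate along the sampler, the number of steps needed to generate a graphon in cut distance does not grow with the graph. One randomized schedule, rescaled by $1/N$, serves every graphon. The underlying entropy bound uses only the diameter of the data, so it also applies to other high-dimensional distributions.

## A Proof of the reverse entropy bound

The proof uses four lemmas. Lemma 1 bounds the potential. Lemma 2 charges the entropy cost of a step to the movement of the posterior mean. Lemma 3 charges that movement to the potential, up to a remainder, and Lemma 4 bounds the remainder after a settling step.

We write $\rho f=\int f\,d\rho$, and $m_\rho$ for the mean of $\rho$. We use the Gibbs variational principle
$$\log\pi e^f=\max_\rho\{\rho f-\mathrm{KL}(\rho\|\pi)\},\tag{5}$$
whose maximizer is $\rho\propto\pi e^f$. For $a\in\mathcal C$, define
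$$\mathcal E^a_v(x)=\exp\Big(\sqrt v\,\langle\xi,x-a\rangle-\frac v2|x-a|^2\Big),$$
which has mean one. Let $\rho$ be a finite measure on $\mathcal C$, and let $\rho_v\propto\rho\,\mathcal E_v^a$ be normalized. Gaussian integration by parts gives
$$\mathbb E\,\sqrt v\,\langle\xi,m_{\rho_v}\rangle=v\,\mathbb E\operatorname{Var}\rho_v,\qquad\frac d{dv}\mathbb E\log\rho\,\mathcal E^a_v=-\frac12\mathbb E|m_{\rho_v}-a|^2.\tag{6}$$
Compactness of $\mathcal C$ justifies all differentiations under the integral below.

### A.1 The potential is bounded

**Lemma 1.** *Start as in Algorithm 1 and apply steps (2) with deterministic parameters. The resulting state has the form*
$$y=t\bar m+\sqrt t\,\zeta,\tag{7}$$
*where $\bar m$ is a convex combination of $x_0$ and the earlier predictions, with deterministic weights, and $\zeta$ is standard Gaussian. Moreover,*
$$\mathbb E\,\mathrm{KL}(\pi_{y,t}\|\pi_0)\le3tR^2,\qquad|\mathbb E\,U_t(\pi_{y,t})|\le3tR^2.$$

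*Proof.* The form (7) follows by induction, since $t'\ge(1+u)t$ and $t'=(1+u)^2t+v$. The vectors $\bar m$ and $\zeta$ may be dependent.

Write $\pi=\pi_{y,t}\propto\pi_0e^H$ with $H(x)=\sqrt t\langle\zeta,x\rangle-\frac t2|x-\bar m|^2$. Put $Z=\sqrt t\langle\zeta,m_\pi-m_{\pi_0}\rangle$. Jensen's inequality gives
$$\mathrm{KL}(\pi\|\pi_0)\le\pi H-\pi_0H\le Z+tR^2/2.$$
Applying (5) to $f=2\sqrt t\langle\zeta,x-m_{\pi_0}\rangle$, and then Jensen's inequality in $\zeta$, gives
$$2\,\mathbb EZ\le\mathbb E\,\mathrm{KL}(\pi\|\pi_0)+2tR^2.$$
All terms are finite, so the first bound follows. The second follows from $0\le\operatorname{Var}\pi\le R^2$. ∎

### A.2 The cost of one step

Fix a state $(y,t)$ and $\gamma\in(0,1]$. Write $\pi=\pi_{y,t}$ and $\hat m=\Phi(y,t)$. Let $t_u$ and $\pi_u$ be the ratio and the posterior after a $(u,\gamma)$-step, and define
$$q(u)=\mathbb E_\xi\,|m_{\pi_u}-\hat m|^2\le R^2.$$

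**Lemma 2.** *Let $y$ have law $\hat p$, and let $\hat p'$ be the law after a $(u,\gamma)$-step with $u\le1/2$. Then*
$$\mathrm{KL}(\hat p'\|p_{t_u})\le\mathrm{KL}(\hat p\|p_t)+\frac{10\,t}\gamma\int_0^u\mathbb E_{y\sim\hat p}\,q(w)\,dw.$$

*Proof.* Consider the SDE
$$dY_w=\Big(\frac{Y_w}{1+w}+\beta_w\,b_w\Big)dw+\sqrt{\nu_w}\,dB_w,$$
where
$$\beta_w=t\Big(1+w+\frac\gamma{1+w}\Big),\qquad\nu_w=\gamma t\,\frac{1-w}{1+w}.$$
When $b_w=x$ is constant, integrating $d(Y_w/(1+w))$ gives
$$Y_w\overset d=t_wx+(1+w)(Y_0-tx)+\sqrt{\gamma wt}\,\xi.$$
Thus $b_w=\Phi(Y_0,t)$ reproduces the $(w,\gamma)$-step for every $w\le u$.

Taking instead $b_w=X$ and $Y_0=tX+\sqrt t\,\xi$ gives $Y_w=t_wX+\sqrt{t_w}\,\xi'$, with $\xi'$ standard Gaussian and independent of $X$. In that case $\mathbb E[X|Y_w]=m(Y_w,t_w)$. Hence the laws $p_{t_w}$ solve the Fokker–Planck equation of the SDE with $b_w=m(Y_w,t_w)$. This SDE has a Lipschitz drift, so it maps $p_t$ to $p_{t_u}$.

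The two drifts differ by a bounded amount. Girsanov's theorem, the chain rule and data processing therefore bound the increase of the relative entropy by
$$\int_0^u\frac{\beta_w^2}{2\nu_w}\,\mathbb E\,q(w)\,dw.$$
Finally, $\beta_w\le5t/2$ and $\nu_w\ge\gamma t/3$. ∎

### A.3 Movement increases the potential

Keep the notation of A.2. Define
$$F(x)=\log\frac{d\pi}{d\pi_0}(x)-\frac t2|x-\hat m|^2-c,$$
with the constant $c$ chosen so that $\pi F=0$. For every $\rho$ with $\mathrm{KL}(\rho\|\pi)<\infty$,
$$\rho F=U_t(\rho)-U_t(\pi)-\mathrm{KL}(\rho\|\pi)-\frac t2|m_\rho-\hat m|^2+\frac t2|m_\pi-\hat m|^2.\tag{8}$$
Substitute (2) into (1) and use $t_u-(1+u)t=(u+u^2+\gamma u)t$. This gives
$$\pi_u\propto\pi L_u,\qquad L_u(x)=\exp\Big(uF(x)-\frac{u^2t}2|x-\hat m|^2\Big)\,\mathcal E^{\hat m}_{\gamma ut}(x).\tag{9}$$
The *remainder* is
$$D(u)=-\frac1u\,\mathbb E_\xi\log\pi L_u.$$

**Lemma 3.** *For $u>0$,*
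$$\frac t2q(u)\le\mathbb E_\xi U_{t_u}(\pi_u)-U_t(\pi)+\frac{t_u-t}2R^2+\frac t2|m_\pi-\hat m|^2+D(u),\tag{10}$$
$$D(u)\le\tfrac12(u+\gamma)\,tR^2,\tag{11}$$
$$D'(u)\le tR^2+\frac{\gamma t}{2u}\,q(u).\tag{12}$$

*Proof.* Use (5) with equality for $L_u$, and then as an inequality for $\mathcal E=\mathcal E^{\hat m}_{\gamma ut}$:
$$\log\pi L_u\le u\,\pi_uF+\pi_u\log\mathcal E-\mathrm{KL}(\pi_u\|\pi)\le u\,\pi_uF+\log\pi\mathcal E.$$
Jensen's inequality gives $\mathbb E_\xi\log\pi\mathcal E\le0$. Therefore
$$\mathbb E_\xi\,\pi_uF\ge-D(u).\tag{13}$$
Combine this with (8) for $\rho=\pi_u$, drop the relative entropy, and use $U_t\le U_{t_u}+\frac12(t_u-t)R^2$. This proves (10).

Next, $\log\pi L_u\ge\pi\log L_u$ and $\pi F=0$, which proves (11).

For (12), differentiate $uD(u)$ using (6):
$$D(u)+uD'(u)=-\mathbb E_\xi\,\pi_uF+ut\,\mathbb E_\xi\,\pi_u|x-\hat m|^2+\frac{\gamma t}2q(u).$$
By (13), the first term on the right is at most $D(u)$. The second is at most $utR^2$. ∎

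Bound (11) alone is too weak for a main step, because its factor $\gamma$ is canceled by the factor $1/\gamma$ in Lemma 2. We instead integrate (12) from the smallest main step, whose remainder is bounded next.

### A.4 The effect of a settling step

Put $u_0=\delta^8$, $u_1=\delta^4$ and $\gamma_0=1/(2\Lambda)\le1$. Consider one round and fix the parameters of all earlier rounds. In this subsection and in the one-round estimates of A.5, $\mathbb E$ averages over all Gaussian variables, past ones included, and over the parameters of the current round.

Let $s$ be the ratio at the start of the round, and let $a$ be the prediction used by its settling step. Let $t^{(g)}$ and $\pi^{(g)}$ be the ratio and the posterior after a $(u_1,g)$-step. For each deterministic $g>0$, define
$$Q(g)=\mathbb E\,|m_{\pi^{(g)}}-a|^2,\qquad\bar U(g)=\mathbb E\,U_{t^{(g)}}(\pi^{(g)}).$$
In the algorithm $g$ is uniform on $[\delta^2,2\delta^2]$. Set $J_1=s\,\mathbb E\,Q(g)$.

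**Lemma 4.** *Let $D$ be the remainder with $\gamma=\gamma_0$ at the state reached by the settling step. Then*
$$\mathbb E\,D(u_0)\le13J_1+C(\delta^2+\varepsilon^2)\,sR^2.$$

*Proof.* First condition on $g$. Write $\pi=\pi^{(g)}$ and $t=t^{(g)}\le2s$, and let $\hat m$ be the prediction at this state. Put $v=\gamma_0u_0t$.

**A trial measure.** Let $\xi$ be the noise of the $(u_0,\gamma_0)$-step, and define $\rho\propto\pi\,\mathcal E_v^a$. This tilt is centered at the previous prediction $a$. Two independent tilts with the same center combine into one whose variance is the sum. So by (9), tilting $\pi$ by $\mathcal E^a_{\theta v}$ has the same effect in law as running the settling step with parameter
$$g_\theta=g+\frac{\theta v}{u_1s},\qquad0\le\theta\le1.$$
In particular, $(\rho,a)$ has the law of $(\pi^{(g_1)},a)$. By (6),
$$\mathbb E\log\pi\mathcal E^a_v=-\frac v2\int_0^1Q(g_\theta)\,d\theta,\qquad\mathbb E\,\rho\log\mathcal E_v^a\le\frac v2R^2.$$
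Since $\mathrm{KL}(\rho\|\pi)=\rho\log\mathcal E^a_v-\log\pi\mathcal E^a_v$, we get $\mathbb E\,\mathrm{KL}(\rho\|\pi)\le vR^2$. Also, $\xi$ is independent of $a$ and $\hat m$, so
$$\mathbb E\,\rho\big(\log\mathcal E^{\hat m}_v-\log\mathcal E^a_v\big)=\frac v2\,\mathbb E\big(|m_\rho-a|^2-|m_\rho-\hat m|^2\big).$$

Now use $\rho$ in (5) to bound $\log\pi L_{u_0}$ from below. The identities above give
$$\mathbb E\,D(u_0)\le-\mathbb E\,\rho F+\frac{u_0t}2R^2+\frac{\gamma_0t}2\Big(\mathbb E|m_\rho-\hat m|^2+\int_0^1Q(g_\theta)\,d\theta\Big).$$
By (8) and $U_t(\rho)\ge U_{t^{(g_1)}}(\rho)$,
$$-\mathbb E\,\rho F\le\bar U(g)-\bar U(g_1)+vR^2+\frac t2\,\mathbb E|m_\rho-\hat m|^2.$$
Passing through $a$ and $m_\pi$, and using (3),
$$\mathbb E|m_\rho-\hat m|^2\le3Q(g_1)+3Q(g)+3\varepsilon^2R^2.$$
Altogether, conditionally on $g$,
$$\mathbb E\,D(u_0)\le\bar U(g)-\bar U(g_1)+s\Big(6Q(g)+6Q(g_1)+\int_0^1Q(g_\theta)\,d\theta\Big)+C(u_0+\varepsilon^2)sR^2.\tag{14}$$

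**Averaging over $g$.** The shift $g_\theta-g$ is a nondecreasing affine function of $g$ with values in $[0,2\delta^4]$. Since $g$ is uniform on an interval of length $\delta^2$, the laws of $g_\theta$ and $g$ are within $2\delta^2$ in total variation.

We have $Q\le R^2$, and $|\bar U|\le CsR^2$ on the relevant range by Lemma 1. Hence replacing every $g_\theta$ by $g$ changes the average of (14) by at most $C\delta^2sR^2$. The potential terms then cancel, and the terms in $Q$ sum to $13J_1$. ∎

### A.5 Proof of Theorem 1

**Length of the schedule.** Each step multiplies $t$ by at most $2$, so the last round ends with $t\in[T,4T]$. Every round multiplies $t$ by at least $(1+u_1)^2$, so the number of rounds is a bounded stopping time.

A main step has mean $\mathbb E\,u=(\delta-u_0)/\Lambda\ge\delta/(2\Lambda)$. The increments of $\log t$ over the rounds are therefore i.i.d. with mean at least $\delta/(128\Lambda)$. They sum to at most $\log(4/\delta)\le\Lambda$. Wald's identity now bounds the expected number of calls by $C\Lambda^2/\delta$.

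Similarly, a round that starts at $s$ has mean increment $\mathbb E\,\Delta t\ge s\delta/(64\Lambda)$. Thus
$$\mathbb E\sum_{\rm rounds}s\le C\Lambda T/\delta.\tag{15}$$

**Movement in one round.** Let $t$ and $q$ refer to the state after the settling step, with $\gamma=\gamma_0$. Define
$$J_2=\mathbb E\big[\mathbf 1_{\{\text{main step}\}}\,t\,q(u)\big]=\frac1{64\Lambda}\,\mathbb E\Big[t\int_{u_0}^\delta q(w)\frac{dw}w\Big].$$
For $u\in[u_0,\delta]$, integrating (12) gives
$$D(u)\le D(u_0)+\frac{t_u-t}2R^2+\frac{\gamma_0t}2\int_{u_0}^\delta q(w)\frac{dw}w.$$
On the event that a main step is taken, the last term contributes $\gamma_0\Lambda J_2/2=J_2/4$ in expectation.

Apply (10) to both steps of the round. Bound the remainder of the settling step by (11), and that of the main step by the last display and Lemma 4. With $\Delta U$ the change of the potential over the round, we obtain
$$\frac{J_1+J_2}2\le\mathbb E\,\Delta U+R^2\,\mathbb E\,\Delta t+\frac{13}{64}J_1+\frac14J_2+C(\delta^2+\varepsilon^2)sR^2.$$
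The terms in $J_1$ and $J_2$ on the right are absorbed on the left.

Whether a round takes place depends only on the earlier parameters, so we may sum over the rounds and take expectations. The increments $\Delta U$ and $\Delta t$ telescope. Lemma 1, (15) and $\delta\Lambda\le C$ yield
$$\mathbb E\sum_{\rm rounds}J_2\le C\big(1+\varepsilon^2\Lambda/\delta\big)R^2T.\tag{16}$$

**Total entropy.** Condition on the schedule. By convexity, the initial relative entropy is at most $\delta TR^2/2$. By Lemma 2, a settling step adds at most $10\,su_1R^2/\delta^2=10\,\delta^2sR^2$.

For a main step and $w\ge u_0$, we have $\mathbb P(u>w)=\log(\delta/w)/\Lambda\le\delta/(\Lambda w)$. So Lemma 2 bounds the expected cost of the main step of a round by
$$\frac{10}{\gamma_0}\big(\delta J_2+2u_0sR^2\big).$$
Summing with (15) and (16) bounds the final relative entropy, averaged over the schedule, by $C(\delta\Lambda+\varepsilon^2\Lambda^2)R^2T$.

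The last line of Algorithm 1 is a Markov kernel that maps $p_t$ to $p_T$. Data processing, followed by convexity over the schedule, proves the bound. For the last statement of the theorem, take $\delta$ to be a small multiple of $\alpha/\log(1/\alpha)$. ∎

## B Proofs of the graph guarantees

Say that $Z$ has *variance proxy* $\sigma^2$ if $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\lambda^2\sigma^2/2$ for all $\lambda$. We use three standard facts [22].

- A function of independent variables with bounded differences $c_i$ has proxy $\sum_ic_i^2/4$.
- An $L$-Lipschitz function of a standard Gaussian vector has proxy $L^2$.
- The maximum of $k$ centered variables with proxy $\sigma^2$ has mean at most $\sigma\sqrt{2\log k}$.

### B.1 Proof of Theorem 2

Here $\Lambda\le C\log(1/\eta)$ and $R^2T\le N/(2\eta^2)$. Theorem 1 gives the stated number of calls, and
$$\mathcal K:=\mathrm{KL}(\mathrm{Law}(\hat Y)\|p_T)\le C\eta^2N.$$
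Let $\phi$ be a function on graphs that is 1-Lipschitz for the cut norm. Extend it to all of $\mathbb R^d$ with the same constant.

**Concentration under the data law.** Let $A\sim G(N,W)$ and $Y=TA+\sqrt T\xi$. Compare both $m(Y,T)=\mathbb E[A|Y]$ and $A$ with $Y/T$. Convexity of the norm gives
$$\phi(m(Y,T))\le\mathbb E[Z\,|\,Y],\qquad Z=\phi(A)+2\|\xi\|_\square/\sqrt T.$$

Represent $A$ by $N$ independent variables, the $i$-th consisting of the label $x_i$ and the coins for the pairs $ij$ with $j<i$. Changing one of them alters only the edges at one node, and so changes $\phi(A)$ by at most $2/N$. Thus $\phi(A)$ has proxy $1/N$.

The norm $\|\xi\|_\square$ is a maximum of $2\cdot4^N$ linear forms, each of Euclidean norm at most $\sqrt2/N$. It therefore has mean at most $3/\sqrt N$ and proxy $2/N^2$. By independence, $Z$ has mean at most $\mathbb E\phi(A)+6\eta$ and proxy $(1+8\eta^2)/N\le2/N$.

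**Transfer to the sampler.** For $\lambda>0$, (5) and the conditional Jensen inequality give
$$\mathbb E\,\phi(m(\hat Y,T))\le\frac{\mathcal K+\log\mathbb Ee^{\lambda Z}}\lambda\le\mathbb E\phi(A)+6\eta+\frac{\mathcal K}\lambda+\frac\lambda N.$$
With $\lambda=\eta N$, the right side is at most $\mathbb E\phi(A)+C\eta$.

Since $\|B\|_\square\le|B|/R$, replacing $m$ by $\Phi$ in the last call costs at most $\varepsilon\le\eta$. The errors of the independent Bernoulli draws have proxy $1/4$, so their expected cut norm is at most $3/(2\sqrt N)$. Hence
$$\mathbb E\phi(\hat A)-\mathbb E\phi(A)\le C\eta+2/\sqrt N.$$
This holds for every such $\phi$, and Kantorovich duality supplies the coupling. ∎

### B.2 Proof of Corollary 1

Take $\mathcal C=\{x\in[0,1]^d:\sum_ex_e\le M\}$, for which we may set $R^2=2M$. Take $T=16\log N$. Apply Theorem 1 with $\alpha=\eta^2/(64\log N)$. This gives the stated number of calls and relative entropy at most $\eta^2M/2$.

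Under $p_T$, and conditionally on $A$, thresholding errs on each pair independently with probability at most $e^{-T/8}=N^{-2}$. The number $Z$ of errors therefore satisfies
$$\log\mathbb E[e^{\eta Z}|A]\le(e^\eta-1)/2\le\eta.$$
For every $\phi$ that is 1-Lipschitz for $d_{\rm ed}$, (5) now gives
$$\eta\big(\mathbb E\phi(\hat A)-\mathbb E\phi(A)\big)\le\eta^2M/2+\eta^2M/2+\eta.$$
Kantorovich duality gives the coupling.

It remains to check the hypothesis for trees. By [23], a uniform labeled tree is obtained as follows. Draw $V_2,\dots,V_N$ independently and uniformly from $[N]$, join $i$ to $\min(V_i,i-1)$, and relabel the nodes uniformly. The function $\phi$ ignores the relabeling, and changing one $V_i$ changes it by at most $2$. So $\phi(A)$ has proxy $N$. ∎

## C Proof of Theorem 3

A sample of $G(N,W_*)$ is a clique on a uniformly random subset of the nodes. Thus $\pi_0$ has at most $2^N$ atoms, its mean is $\frac14\mathbf 1$, and it gives mass at least $2^{-N}$ to the empty graph. All asymptotic estimates below hold in probability.

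**Part (a).** We show by induction that every prediction is within $o(N^2)$ in $\ell^1$ of either $\frac14\mathbf 1$ or $0$, according to whether $Nt\to0$ or $Nt\to\infty$. By the induction hypothesis, the vector $\bar m$ in (7) is within $o(N^2)$ in $\ell^1$ of a constant vector with entries in $[0,\frac14]$.

Suppose that $Nt\to0$, and write $\pi=\pi_{y,t}$ and $b=m_\pi-\frac14\mathbf 1$. For each fixed $b\in[-1,1]^d$, the function $x\mapsto\langle b,x\rangle$ has proxy $N^3/4$ under $\pi_0$. So (5) gives
$$|b|^2=\pi\langle b,x\rangle-\pi_0\langle b,x\rangle\le\sqrt{N^3\,\mathrm{KL}(\pi\|\pi_0)/2}.$$
By Lemma 1, $\mathbb E|b|^2\le CN^2\sqrt{Nt}=o(N^2)$. Cauchy–Schwarz gives the $\ell^1$ bound.

Suppose that $Nt\to\infty$. Over the atoms $x$ of $\pi_0$, we have $\max_x|\langle\zeta,x\rangle|=O(N^{3/2})$. Let $e(x)$ be the number of edges of $x$. The log-likelihood of $x$ relative to the empty graph is
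$$\sqrt t\,\langle\zeta,x\rangle+t\,\langle\bar m-\tfrac12\mathbf 1,x\rangle\le-\frac t4\,e(x)+o(tN^2),$$
uniformly in $x$. The prior cost of the empty graph is at most $N\log2=o(tN^2)$. So the posterior concentrates on graphs with $o(N^2)$ edges, which completes the induction.

The final Bernoulli draws change the cut norm by $O(N^{-1/2})$, and (a) follows.

**Part (b).** The sampler visits only ratios with $Nt\in[c_0,c_1]$, where $c_0=\delta/\eta^2$ and $c_1=4/\eta^2$. Define
$$S(y,t)=\frac1{N^2t}\sum_i\Big(\sum_{j\ne i}\big(y_{ij}-t/4\big)\Big)^2.$$
If $y=\frac t4\mathbf 1+\sqrt t\,\zeta$ with $\zeta$ standard Gaussian, then $S\to1$. Under $\pi_0$, every degree differs from $N/4$ by $\pm N/4+o(N)$. So under $p_t$ we have $S=1+Nt/16+o(1)$, uniformly for $Nt\in[c_0,c_1]$.

Let $\Phi_N=\frac14\mathbf 1$ when $Nt\in[c_0,c_1]$ and $S<1+c_0/32$, and let $\Phi_N=m$ otherwise. Under $p_t$, this denoiser equals $m$ with probability tending to one, uniformly in $t$.

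As long as all predictions have been $\frac14\mathbf 1$, the state of the sampler is $\frac t4\mathbf 1+\sqrt t\,\zeta$. The number of calls is bounded in terms of $\delta$ alone. Hence, with probability tending to one, every call returns $\frac14\mathbf 1$, and $\hat A$ is an Erdős–Rényi graph of density $1/4$. ∎
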